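# A Short Proof of Minimax Optimality for In-context Nonparametric Regression with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ching et al. (2026) on in-context regression with $\alpha$-Hölder functions of $d$ covariates. For every $\alpha>0$, a transformer with $\Theta(\log n)$ parameters, pretrained on $\Omega(n^{2\alpha/(2\alpha+d)}\log^3n)$ sequences of $n$ examples, has mean squared error $O(n^{-2\alpha/(2\alpha+d)})$. We treat the query as one more observation, with response zero. Repeating one attention layer then converges to an orthogonal projection, and the leverage of the query controls every source of prediction error. The proof consists of five lemmas, and its only non-elementary input is Warren's bound on sign patterns of polynomials. It also repairs a gap in the original covering argument and shows that weights of constant size suffice.

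## 1 Introduction

A pretrained transformer can be shown a few labelled examples and asked to label a new point while its weights stay fixed. This is known as in-context learning (ICL). Nonparametric regression is a useful test of the ability, because the best achievable accuracy is known. With $n$ examples and an $\alpha$-Hölder regression function on $[0,1]^d$, the minimax mean squared error has order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982).

Ching et al. (2026, Theorem 3.2) state that empirical risk minimisation over linear attention transformers of constant width and logarithmic depth attains this rate. Our purpose is to prove their theorem by a much shorter argument.

### 1.1 Related Work

Attention layers can carry out gradient descent for least squares (von Oswald et al., 2023; Ahn et al., 2023; Bai et al., 2023). We use the form in which the response column holds the current residuals, as in von Oswald et al. (2023) and Cheng et al. (2024). Nonparametric rates for ICL were obtained by Kim et al. (2024) and Shen et al. (2025) with polynomially many parameters. More recently, Seo and Kim (2026) and Anato et al. (2026) have studied adaptation by softmax transformers, with entropy bounds that are polynomial in $n$.

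The closest work is that of Ching et al. (2026), whose proof is the only earlier one we know of. We keep their kernel and their plan of computing weighted monomials and then solving a least squares problem by attention.

Our other tools also have known sources.

- The multiplication network is that of Yarotsky (2017), written as a recursion on three numbers. See also Perekrestenko et al. (2018) and Huybrechs (2025).
- Bounding bias through reproduction of polynomials is classical (Tsybakov, 2009, Section 1.6).
- The layerwise partition of parameter space is due to Bartlett et al. (1998). It was refined by Bartlett et al. (2019) and applied to hard attention by Yang et al. (2026).
- Symmetrisation with a negative quadratic term follows Liang et al. (2015).

We prove the versions of these tools that we need.

### 1.2 Contribution

The original proof analyses the exact local polynomial estimator, and then tracks how far an inexact gradient descent strays from it. It uses twenty-one auxiliary results and imports theorems on ReLU approximation, inexact gradient descent, degenerate $U$-statistics and empirical processes. Three observations remove most of this work.

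1. **The query can be fitted along with the examples.** Its false response of zero is one bounded outlier among about $N:=n^{2\alpha/(2\alpha+d)}$ nearby points. The transformer therefore stores no coefficient vector. It only multiplies the response column repeatedly by one symmetric matrix.
2. **No comparison with an exact estimator is needed.** We analyse least squares on the features that the network actually computes. The Taylor remainders, the network's arithmetic errors and the false response form a single vector of bounded mean squared length.
3. **Second moments suffice.** At a fixed query, Chebyshev's inequality shows that the design is ill-conditioned with probability $O(1/N)$, which is already the target rate.

We also replace the covering argument. The parameter Lipschitz bound in Ching et al. (2026, Lemma C.3) fails for deep networks, because linear attention is cubic (Remark C.2). Counting sign patterns gives the required entropy of order $\log^3n$.

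### 1.3 Overview

Section 2 describes the model, Section 3 states the results and Section 4 explains the argument. The appendices contain the complete proofs.

### 1.4 Notation

A *constant* is a positive quantity depending only on $d,\alpha,M,c_X,C_X$, which are introduced below. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. Let $[n]:=\{1,\dots,n\}$, $t_+:=\max(t,0)$ and $[t]_M:=\max\{-M,\min(t,M)\}$. Positive parts and absolute values of real arrays are taken entrywise, and $\preceq$ is the positive semidefinite order. For a multi-index $\nu\in\mathbb N_0^d$, the symbols $|\nu|$, $\nu!$, $u^\nu$ and $\partial_\nu$ have their usual meanings.

**Definition 1.1 (Hölder ball).** For $\alpha,M>0$, put $p:=\lceil\alpha\rceil$. The class $\mathcal H(d,\alpha,M)$ consists of the $(p-1)$-times differentiable $g:[0,1]^d\to[-M,M]$ such that
$$|\partial_\nu g(x)-\partial_\nu g(x')|\le M\|x-x'\|_2^{\alpha-p+1}$$
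whenever $|\nu|=p-1$ and $x,x'\in[0,1]^d$.

## 2 Problem Set-up

The model and the estimator are those of Ching et al. (2026).

### 2.1 Data Generating Mechanism

To generate one sequence, draw $m$ from an arbitrary fixed Borel distribution on $(\mathcal H(d,\alpha,M),\|\cdot\|_\infty)$. Independently, draw i.i.d. pairs $(X_i,\varepsilon_i)\in[0,1]^d\times[-1,1]$ for $i\in[n+1]$, and set $Y_i:=m(X_i)+\varepsilon_i$. We assume that $X_i$ has a density with $0<c_X\le f_X\le C_X<\infty$ on $[0,1]^d$, and that $\mathbb E(\varepsilon_i\mid X_i)=0$. Put $\sigma^2:=\mathbb E\varepsilon_i^2$.

The *prompt* is $\mathcal P:=\bigl((X_i,Y_i)_{i\in[n]},X_{n+1}\bigr)$. The pretraining data are $\Gamma$ independent sequences, marked by superscripts $(\gamma)$.

### 2.2 Empirical and Population Risk

For a bounded measurable function $f$ of the prompt, let
$$\hat R_\Gamma(f):=\frac1\Gamma\sum_{\gamma=1}^\Gamma\bigl\{Y_{n+1}^{(\gamma)}-f(\mathcal P^{(\gamma)})\bigr\}^2,\qquad R(f):=\mathbb E\{Y_{n+1}-f(\mathcal P)\}^2.$$
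Since $\varepsilon_{n+1}$ is centred given $(m,\mathcal P)$,
$$R(f)-\sigma^2=\mathbb E\{f(\mathcal P)-m(X_{n+1})\}^2.\tag{1}$$

### 2.3 Transformer Class

Throughout, we take
$$D:=\binom{d+p}{p},\qquad d_{\rm e}:=2d+2D+5,\qquad d_{\rm ffn}:=6(D+1)(14+p).$$

**Definition 2.1 (Transformer).** A *block* is a map $\mathrm{FFN}\circ\mathrm{Attn}$ on $\mathbb R^{(n+1)\times d_{\rm e}}$. Here
$$\mathrm{Attn}(Z):=Z+ZQ(ZK)^\top ZV,\qquad Q,K,V\in\mathbb R^{d_{\rm e}\times d_{\rm e}},$$
and $\mathrm{FFN}$ applies to each row the map
$$z\mapsto z+W_2(W_1z+b_1)_++b_2,$$
with $W_1,W_2^\top\in\mathbb R^{d_{\rm ffn}\times d_{\rm e}}$, $b_1\in\mathbb R^{d_{\rm ffn}}$ and $b_2\in\mathbb R^{d_{\rm e}}$. A *transformer* of depth $L$ is a composition of $L$ blocks, each with its own parameters.

### 2.4 Transformer-based Estimator

A prompt is embedded as the matrix with rows $(X_i^\top,Y_i,0,\dots,0,0)$ for $i\in[n]$ and final row $(X_{n+1}^\top,0,0,\dots,0,1)$. Its last column is thus the query indicator
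$$q:=(0,\dots,0,1)^\top\in\mathbb R^{n+1}.$$
If a transformer maps this matrix to $Z$, its prediction is $[Z_{n+1,d+1}]_M$.

**Definition 2.2 (Estimator).** Let $\mathcal F=\mathcal F(L,B)$ be the class of prediction functions of depth-$L$ transformers with all parameters in $[-B,B]$. The estimator $\hat f_\Gamma$ is any measurable minimiser of $\hat R_\Gamma$ over $\mathcal F$.

Predictions are continuous in the parameters, which range over a compact set. Hence minimisers exist, and the suprema over $\mathcal F$ used below are measurable.

### 2.5 Local Polynomial Estimators

Set $h:=n^{-1/(2\alpha+d)}$, so that $N=nh^d=h^{-2\alpha}$. For $u\in\mathbb R^d$, define
$$k(u):=(1-\|u\|_1)_+,\qquad\phi(u):=\bigl(k(u)u^\nu\bigr)_{|\nu|\le p-1}\in\mathbb R^{D_0},$$
where $D_0\le D$. Every coordinate of $\phi(u)$ has modulus at most $k(u)\le1$, and $e_0:=\phi(0)$ is the unit vector indexed by $\nu=0$.

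For $i\in[n+1]$, put $U_i:=(X_i-X_{n+1})/h$. Let $\Phi\in\mathbb R^{(n+1)\times D_0}$ have rows $\phi(U_i)^\top$, and let
$$y:=\bigl(k(U_1)Y_1,\dots,k(U_n)Y_n,0\bigr)^\top.$$

**Definition 2.3 (Admissible pair).** A pair $(\check\Phi,\check y)$ of measurable functions of the prompt is *admissible* if $\check\Phi$ depends only on the covariates and, almost surely, $(\check\Phi,\check y)$ is entrywise within $1/n$ of $(\Phi,y)$ and equals it in the last row.

In particular, $\check\Phi^\top q=e_0$ and $q^\top\check y=0$. Given such a pair, a step size $\eta\in(0,1]$ and a number of steps $\tau\in\mathbb N_0$, define
$$f_{\eta,\tau}(\mathcal P):=\bigl[-q^\top(I-\eta\check\Phi\check\Phi^\top)^\tau\check y\bigr]_M.\tag{2}$$

## 3 Main Results

The first result says that the class contains a rate-optimal predictor.

**Theorem 3.1.** *There is a constant $C_0$ such that, whenever $n\in\mathbb N$, $L\ge C_0\log(en)$ and $B\ge2M+9$, some $f_{\rm TF}\in\mathcal F(L,B)$ satisfies*
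$$R(f_{\rm TF})-\sigma^2\lesssim n^{-2\alpha/(2\alpha+d)}.$$

The second says that pretraining finds a predictor that is nearly as good.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, for every $\Gamma\in\mathbb N$,*
$$\mathbb E R(\hat f_\Gamma)-\sigma^2\lesssim n^{-2\alpha/(2\alpha+d)}+\frac{L^2\{L+\log(n\Gamma)\}}{\Gamma}.\tag{3}$$
*In particular, there are constants $C,C'$ such that, for every $n\in\mathbb N$, if*
$$L=\lceil C\log(en)\rceil,\qquad B=Cn^2,\qquad\Gamma\ge Cn^{2\alpha/(2\alpha+d)}\log^3(en),$$
*then*
$$\mathbb E R(\hat f_\Gamma)-\sigma^2\le C'n^{-2\alpha/(2\alpha+d)}.$$

The last assertion is the main theorem of Ching et al. (2026), with the same architecture, estimator and assumptions. Their statement writes $C$ for both constants. We name them separately because, in their proof as in ours, the constant in the conclusion depends on the one chosen for the depth. The bound (3) is uniform in $B\ge2M+9$, so the weights need not grow with $n$.

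## 4 Proof Sketches

A transformer computes (2) exactly. It first builds an admissible pair in $O(\log n)$ blocks, and each factor $I-\eta\check\Phi\check\Phi^\top$ then takes one attention layer (Appendix B).

The powers of this factor converge to the projection onto the orthogonal complement of the columns of $\check\Phi$. Before truncation, (2) therefore converges to $w^\top\check y$, where $w$ is the projection of $q$ onto those columns. The leverage $\|w\|_2^2$ is $O(1/N)$. Write $\check y=\check\Phi\beta+\xi+r$, where $\beta$ holds the Taylor coefficients of $m$ at the query, $\xi$ is the noise and $r$ is everything else. Then
$$w^\top\check y-m(X_{n+1})=w^\top\xi+w^\top r.$$
Since $\mathbb E\|r\|_2^2=O(1)$, both terms have mean square $O(1/N)$ (Appendix A).

For Theorem 3.2, fix the pretraining prompts. Once we know which ReLU units are active, the outputs are polynomials of degree at most $8^L$ in $O(L)$ parameters. Only the logarithm of the degree enters the entropy (Appendix C), and symmetrisation turns this entropy into the second term of (3) (Appendix D).

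## 5 Summary

The minimax rate for in-context Hölder regression follows from a leverage bound for one least squares problem and a count of sign patterns. The argument covers every smoothness level and needs only bounded weights. It concerns the empirical risk minimiser, and does not address whether gradient-based training finds it or whether the factor $\log^3n$ is necessary.

## A Local Polynomial Estimation

**Lemma A.1.** *There is a constant $\kappa\ge2$ such that, with $\eta:=1/(\kappa N)$ and $\tau:=\lceil\kappa^2\log n\rceil$, every admissible pair gives $R(f_{\eta,\tau})-\sigma^2\lesssim1/N$.*

*Proof.* We bound the right-hand side of (1) conditionally on $m$ and $X_{n+1}=x$. The squared error is at most $4M^2$, and $h>1/2$ implies $N<4^\alpha$, so we may assume that $h\le1/2$. The variables $U_1,\dots,U_n$ are i.i.d. with density $u\mapsto h^df_X(x+hu)$. Hence
$$\mathbb E\,k(U_1)^2\lesssim h^d.\tag{4}$$

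*The design.* Let $H:=h^{-d}\,\mathbb E\,\phi(U_1)\phi(U_1)^\top$. As $h\le1/2$, one of the $2^d$ cubes $O=\prod_{j=1}^d(\pm[0,1])$ satisfies $x+hO\subseteq[0,1]^d$. For this cube,
$$c_X\int_O\phi\phi^\top\preceq H\preceq C_X\int_{\mathbb R^d}\phi\phi^\top.$$
Each of the $2^d$ possible matrices on the left is positive definite, since $k>0$ on a non-empty open subset of $O$ and no non-zero polynomial vanishes on such a set. Thus $(2/\kappa)I\preceq H\preceq(\kappa/2)I$ for a constant $\kappa\ge2$.

Each entry of $\check\Phi^\top\check\Phi-NH$ is within $4$ of the corresponding entry of
$$\sum_{i=1}^n\bigl\{\phi(U_i)\phi(U_i)^\top-h^dH\bigr\},$$
because each of the first $n$ rows contributes a discrepancy of at most $3/n$ and the last row at most $1$. The entries of this sum are centred and, by (4), have variance $\lesssim N$. Therefore $\mathbb E\|\check\Phi^\top\check\Phi-NH\|_{\rm F}^2\lesssim N$. By Chebyshev's inequality, this Frobenius norm exceeds $N/\kappa$ with probability $\lesssim1/N$. So the event
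$$\mathcal E:=\bigl\{(N/\kappa)I\preceq\check\Phi^\top\check\Phi\preceq\kappa NI\bigr\},$$
which depends only on the covariates, satisfies $\mathbb P(\mathcal E^c)\lesssim1/N$.

*The remainder.* Put $\beta_\nu:=h^{|\nu|}\partial_\nu m(x)/\nu!$ for $|\nu|\le p-1$, so that $e_0^\top\beta=m(x)$. Taylor's theorem gives
$$|k(U_i)m(X_i)-\beta^\top\phi(U_i)|\lesssim h^\alpha k(U_i).\tag{5}$$
In particular $|\beta^\top\phi(U_1)|\lesssim k(U_1)$, so (4) yields $\|\beta\|_2^2\lesssim\beta^\top H\beta\lesssim1$. Define $r$ by
$$\check y=\check\Phi\beta+\xi+r,\qquad\xi:=\bigl(k(U_1)\varepsilon_1,\dots,k(U_n)\varepsilon_n,0\bigr)^\top.$$
By admissibility and (5), we have $r_{n+1}=-m(x)$ and $|r_i|\lesssim h^\alpha k(U_i)+1/n$ for $i\in[n]$. Since $nh^{2\alpha+d}=1$, it follows from (4) that
$$\mathbb E\|r\|_2^2\lesssim1.\tag{6}$$

*The projection.* On $\mathcal E$, let $w:=\check\Phi(\check\Phi^\top\check\Phi)^{-1}e_0$. Then
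$$\check\Phi^\top w=e_0=\check\Phi^\top q,\qquad\|w\|_2^2=e_0^\top(\check\Phi^\top\check\Phi)^{-1}e_0\le\kappa/N.$$
The symmetric matrix $A:=I-\eta\check\Phi\check\Phi^\top$ therefore fixes $q-w$. On the column space of $\check\Phi$, which contains $w$, its eigenvalues lie in $[0,1-\kappa^{-2}]$. Hence
$$A^\tau q=q-w+A^\tau w,\qquad\|A^\tau w\|_2\le\|w\|_2/n.$$
Using $q^\top\check y=0$ and $w^\top\check\Phi\beta=m(x)$, we obtain
$$-q^\top A^\tau\check y-m(x)=w^\top\xi+w^\top r-(A^\tau w)^\top\check y.$$
Given the covariates, $w$ is fixed and the $\xi_i$ are independent, centred and bounded by $1$. So the first term has conditional mean square at most $\|w\|_2^2$. The square of the second is at most $\|w\|_2^2\|r\|_2^2$. The square of the third is $\lesssim\|w\|_2^2$, as $\|\check y\|_2\lesssim\sqrt n$. Truncation cannot increase the distance to $m(x)\in[-M,M]$, so by (6),
$$\mathbb E\{f_{\eta,\tau}(\mathcal P)-m(x)\}^2\lesssim\frac{1+\mathbb E\|r\|_2^2}{N}+\mathbb P(\mathcal E^c)\lesssim\frac1N.\qquad\square$$

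## B Approximation Theory

A layer whose parameters are zero is the identity. One block can therefore perform either of the following operations.

**(F)** *Apply $z\mapsto Sz+S'|z|+b$ to every row.* Take
$$W_1=\begin{pmatrix}I\\-I\end{pmatrix},\qquad W_2=\begin{pmatrix}S'+S-I&\ S'-S+I\end{pmatrix},\qquad b_1=0,\qquad b_2=b,$$
padded with zeros. This uses $2d_{\rm e}$ hidden units, and $2d_{\rm e}\le8D+6\le d_{\rm ffn}$ because $D\ge d+1$. If the coefficients in $S,S',b$ are bounded by $c$, the parameters are bounded by $2c+1$.

**(A)** *Replace a group of columns $F$ by $F-\lambda G_1G_2^\top F$,* where $G_1,G_2$ are groups of equally many columns and $\lambda\in[0,1]$. Let $Q$ and $K$ be the zero-padded $0$–$1$ matrices that select $G_1$ and $G_2$. Let $V$ be diagonal, with entry $-\lambda$ for the columns in $F$ and $0$ otherwise. These parameters are bounded by $1$.

### B.1 ReLU Neural Networks

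**Lemma B.1.** *Let $a\ge1$ and $J\in\mathbb N$. There is a continuous map $\odot:\mathbb R^2\to\mathbb R$ such that*

1. *$|u\odot v-uv|\le a^24^{-J}$ whenever $|u|,|v|\le a$;*
2. *$u\odot v=0$ for all real $u,v$ with $uv=0$.*

*Given three work columns, $J+2$ operations (F) with coefficients bounded by $a$ can write the entrywise $\odot$-product of two other columns, or its negative, into any chosen column. Only that column and the work columns are changed.*

*Proof.* Load $(s,t,z):=\bigl((u+v)/2,(u-v)/2,0\bigr)$ into the work columns. For $c=a,a/2,\dots,a/2^{J-1}$ in turn, apply
$$(s,t,z)\mapsto\bigl(|s|-c/2,\ |t|-c/2,\ z+c|s|-c|t|\bigr).$$
Define $u\odot v$ to be the final value of $z$, and copy it or its negative to the chosen column.

Since $(|s|-c/2)^2=s^2-c|s|+c^2/4$, each step preserves $z+s^2-t^2$, whose initial value is $uv$. Each step also turns the bounds $|s|,|t|\le c$ into $|s|,|t|\le c/2$. This proves the first property. If $uv=0$, then $|s|=|t|$ throughout, so $z$ stays zero. $\square$

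### B.2 Transformer Construction

**Lemma B.2.** *There are a constant $C_1$ and, for each $n$, an admissible pair such that $f_{\eta,\tau}\in\mathcal F(L,B)$ whenever $\eta\in(0,1]$, $L\ge\tau+C_1\log(en)$ and $B\ge2M+9$.*

*Proof.* Use Lemma B.1 with $a:=M+2$ and $J:=\lceil\log_4(pa^2n)\rceil$. Then $a^24^{-J}\le1/(pn)$ and $h^{-1/J}\le n^{1/J}\le4$. Among the zero columns of the embedding, reserve $D_0$ feature columns and three work columns. This is possible because $d+D_0+5\le d_{\rm e}$.

*Centring.* Fill a work column with ones by (F). Apply (A) to the covariate columns, with $G_1$ the column of ones, $G_2=q$ and $\lambda=1$. This subtracts $X_{n+1}$ from every $X_i$. Now multiply the covariate columns $J$ times by $h^{-1/J}$, so that row $i$ holds $U_i$.

*Features.* Two operations (F) write first $v=1-\|U_i\|_1$ and then $(v+|v|)/2=k(U_i)$ into the feature column indexed by $0$. Call this entry $\check\Phi_{i,0}$. Take the remaining multi-indices $\nu$ in order of increasing degree. For each, choose $j$ with $\nu_j\ge1$, obtain $\nu'$ by lowering $\nu_j$ by one, and write
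$$\check\Phi_{i,\nu}:=\check\Phi_{i,\nu'}\odot U_{ij}$$
into feature column $\nu$. Let $\check y$ be the $\odot$-product of feature column $0$ and the response column, and overwrite the response column with $-\check y$.

This pair is admissible. Indeed, $\check\Phi$ depends only on the covariates. If $k(U_i)=0$ or $i=n+1$, then every product in row $i$ has a zero factor, so that row is exact. Otherwise $|U_{ij}|\le1$ for all $j$, and induction on $|\nu|$ gives
$$|\check\Phi_{i,\nu}-\Phi_{i,\nu}|\le\frac{|\nu|}{pn}\le\frac1n.$$
This bound also keeps $|\check\Phi_{i,\nu}|\le2\le a$, as the next step of the induction requires. Finally, $|\check y_i-y_i|\le1/n$ because $|Y_i|\le M+1\le a$.

*Iteration.* Apply (A) to the response column $\tau$ times, with $G_1=G_2=\check\Phi$ and $\lambda=\eta$. The column becomes $-(I-\eta\check\Phi\check\Phi^\top)^\tau\check y$, so the prediction is (2).

We have used $(D_0+1)(J+2)+2+\tau$ blocks, where $J\lesssim\log(en)$. Identity blocks bring the depth up to $L$. Every operation (F) has coefficients bounded by $M+4$, so all parameters are bounded by $2M+9$. $\square$

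## C Covering Numbers of Transformers

We use Warren's (1968) bound in the following form (Bartlett et al., 1998, Lemma 1; Anthony and Bartlett, 1999, Theorem 8.3).

> If $g_1,\dots,g_s$ are real polynomials of degree at most $\rho\ge1$ in $W\le s$ variables, then the sign pattern $(\mathbf 1\{g_j(\theta)>0\})_{j\in[s]}$ takes at most $2(2es\rho/W)^W$ values as $\theta$ ranges over $\mathbb R^W$.

Listing each polynomial $W$ times shows that, for every $s\ge1$, the number of patterns is at most
$$(4es\rho)^W.\tag{7}$$

**Lemma C.1.** *For any $\Gamma$ fixed prompts, there is a set $\mathcal F'\subseteq\mathcal F(L,B)$ with*
$$\log|\mathcal F'|\lesssim L^2\{L+\log(n\Gamma)\}$$
*such that each $f\in\mathcal F(L,B)$ is within $M/\Gamma$ of some $f'\in\mathcal F'$ at all of these prompts.*

*Proof.* Let $\theta\in\mathbb R^W$ list the parameters, so that $W\lesssim L$, and put $s:=3(n+1)d_{\rm ffn}\Gamma^2$. We refine a partition of $\mathbb R^W$ one block at a time. After stage $\ell$, on each cell and for each prompt, every entry of the output of block $\ell$ will be a polynomial in $\theta$ of degree at most $8^\ell$. At stage $0$ the entries are those of the embedding, and one cell suffices.

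Consider a cell from stage $\ell-1$, and write $\rho:=8^{\ell-1}$. On this cell, the outputs of the next attention layer are polynomials of degree at most $3\rho+3$. The $(n+1)d_{\rm ffn}\Gamma\le s$ arguments of the next ReLU units thus have degree at most $3\rho+4$. Split the cell by their sign pattern. On each piece, every ReLU equals either zero or its argument, so the outputs of block $\ell$ are polynomials of degree at most $3\rho+5\le8^\ell$.

After stage $L$, split each cell once more, according to which of the thresholds $jM/\Gamma$, $j=-\Gamma,\dots,\Gamma$, are exceeded by each untruncated prediction. This involves $\Gamma(2\Gamma+1)\le s$ polynomials. Two parameter vectors in the same final cell give truncated predictions within $M/\Gamma$ of each other at every prompt.

Applying (7) to each of the $L+1$ refinements, we find at most $(4es8^L)^{W(L+1)}$ cells. To form $\mathcal F'$, choose one point of $[-B,B]^W$ from each cell that meets this cube. $\square$

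**Remark C.2.** Ching et al. (2026, Lemma C.3) assert that the prediction is Lipschitz in $\theta$ with a constant that is exponential in $L$. To see that this fails, let $Q=K=V$ be the projection onto the last coordinate in every block. Set all feed-forward parameters to zero, except that the final layer adds $\delta$ times the positive part of the last column to the response column. Each attention layer maps the bottom-right entry $z$ to $z+z^3$, starting from $1$, so this entry ends up at least $2^{3^{L-1}}$. The prediction therefore moves from $0$ to $M$ as $\delta$ moves from $0$ to $M2^{-3^{L-1}}$. Our proof uses no Lipschitz bound in $\theta$.

## D Risk Decomposition

**Lemma D.1.** *For every $f_*\in\mathcal F(L,B)$,*
$$\mathbb ER(\hat f_\Gamma)-\sigma^2-3\{R(f_*)-\sigma^2\}\lesssim\frac{L^2\{L+\log(n\Gamma)\}}{\Gamma}.\tag{8}$$

*Proof.* Write $\varepsilon_\gamma:=\varepsilon_{n+1}^{(\gamma)}$ and
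$$\Delta_\gamma=\Delta_\gamma(f):=f(\mathcal P^{(\gamma)})-m^{(\gamma)}(X_{n+1}^{(\gamma)})\in[-2M,2M].$$
Define $\tilde\Delta_\gamma$ in the same way from an independent copy of the $\Gamma$ sequences. By (1) and the inequality $\hat R_\Gamma(\hat f_\Gamma)\le\hat R_\Gamma(f_*)$,
$$\mathbb E\sum_\gamma\tilde\Delta_\gamma(\hat f_\Gamma)^2=\Gamma\{\mathbb ER(\hat f_\Gamma)-\sigma^2\},$$
$$\mathbb E\sum_\gamma\bigl\{\Delta_\gamma(\hat f_\Gamma)^2-2\varepsilon_\gamma\Delta_\gamma(\hat f_\Gamma)\bigr\}\le\Gamma\{R(f_*)-\sigma^2\}.$$
Hence $\Gamma$ times the left-hand side of (8) is at most
$$\mathbb E\sup_{f\in\mathcal F}\sum_\gamma(\tilde\Delta_\gamma^2-2\Delta_\gamma^2)+\mathbb E\sup_{f\in\mathcal F}\sum_\gamma(6\varepsilon_\gamma\Delta_\gamma-\Delta_\gamma^2).$$

Let $s_1,\dots,s_\Gamma$ be independent uniform signs, and exchange sequence $\gamma$ with its copy when $s_\gamma=-1$. This preserves the joint law and turns the summand in the first term into
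$$\tfrac12(3s_\gamma\tilde\Delta_\gamma^2-\tilde\Delta_\gamma^2)+\tfrac12(-3s_\gamma\Delta_\gamma^2-\Delta_\gamma^2).$$
So the first term is at most $\mathbb E\sup_f\sum_\gamma(3s_\gamma\Delta_\gamma^2-\Delta_\gamma^2)$. It therefore suffices to bound $\mathbb E\sup_f S(f)$, where
$$S(f):=\sum_\gamma\{\zeta_\gamma g(\Delta_\gamma)-\Delta_\gamma^2\}$$
and $(\zeta_\gamma,g(t))$ is either $(s_\gamma,3t^2)$ or $(\varepsilon_\gamma,6t)$. In both cases $|g(t)|\le b|t|$ on $[-2M,2M]$, with $b:=6(M+1)$.

Condition on all the regression functions and prompts. The $\Delta_\gamma(f)$ are then fixed, and the $\zeta_\gamma$ are independent, centred and bounded by $1$. Take $\mathcal F'$ from Lemma C.1. Each of the $\Gamma$ summands is Lipschitz in $\Delta_\gamma$ with constant $\lesssim1$, so $\sup_{\mathcal F}S-\max_{\mathcal F'}S\lesssim1$. With $\lambda:=2/b^2$, Hoeffding's lemma $\mathbb Ee^{t\zeta_\gamma}\le e^{t^2/2}$ gives
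$$\mathbb Ee^{\lambda S(f)}\le\exp\Bigl\{\bigl(\lambda^2b^2/2-\lambda\bigr)\sum_\gamma\Delta_\gamma^2\Bigr\}=1.$$
By Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal F'}S(f)\le\frac1\lambda\log\sum_{f\in\mathcal F'}\mathbb Ee^{\lambda S(f)}\le\frac{\log|\mathcal F'|}{\lambda}\lesssim L^2\{L+\log(n\Gamma)\}.$$
This bound does not depend on the conditioning variables, so (8) follows. $\square$

## E Proofs of Main Results

*Proof of Theorem 3.1.* Take $f_{\rm TF}:=f_{\eta,\tau}$, with $\eta,\tau$ from Lemma A.1 and the admissible pair from Lemma B.2. Since $\tau\le\kappa^2\log(en)$, these two lemmas give the result with $C_0:=C_1+\kappa^2$. $\square$

*Proof of Theorem 3.2.* Lemma D.1 with $f_*=f_{\rm TF}$ gives (3). For the last assertion, take $C:=\max(C_0,2M+9)$, so that (3) applies and $L\lesssim\log(en)$. The function $t\mapsto\{L+\log(nt)\}/t$ is decreasing on $[1,\infty)$, and $\Gamma\ge\Gamma_0:=N\log^3(en)\ge1$. Since $\log(n\Gamma_0)\lesssim\log(en)$,
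$$\frac{L^2\{L+\log(n\Gamma)\}}{\Gamma}\le\frac{L^2\{L+\log(n\Gamma_0)\}}{\Gamma_0}\lesssim\frac1N=n^{-2\alpha/(2\alpha+d)}.\qquad\square$$
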